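# Repeated Coefficient Tightening for the Generalized Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias and Nemhauser obtained cuts for the generalized assignment problem by tightening the coefficients of a capacity constraint. We ask what happens when the same rule is applied repeatedly, to arbitrary valid inequalities of the current relaxation. Once an objective cutoff is included, the rule solves every instance without branching, and it can take exponentially fewer steps than branch-and-bound with all facets of the individual knapsack polytopes. Our main result is a lower bound on the number of cuts that holds for every choice of multipliers. An instance with $m$ jobs, two processors, and sizes 1 and 3 needs $2^{\Omega(m)}$ cuts even when all knapsack facets are given, although one Chvátal-Gomory cut solves it. For a fixed number of identical processors, every infeasible instance with a feasible LP relaxation needs a number of cuts exponential in the ratio of the capacity to the largest size. When branching on one job at a time is allowed, both bounds hold for the total number of cuts and nodes.

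**Keywords:** integer programming, generalized assignment, branch-and-cut, coefficient tightening, saturation

## 1 Introduction

In the *Generalized Assignment Problem* (GAP), each job of $M=\{1,\dots,m\}$ must be placed on one processor of $N=\{1,\dots,n\}$, where $n\ge2$. On processor $j$, job $i$ costs $c_{ij}$ and takes $a_{ij}\ge0$ units of the capacity $b_j>0$. All data are integers. The problem is to minimize $cx$ subject to

$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\quad j\in N,\tag{1}$$

$$\sum_{j\in N}x_{ij}=1,\quad i\in M,\tag{2}$$

$$x_{ij}\in\{0,1\},\quad i\in M,\ j\in N.\tag{3}$$

Let $X=\{x\ge0: x\text{ satisfies (2)}\}$ and $LP=\{x\in X: x\text{ satisfies (1)}\}$. We denote by $KP$ the set of $x\in X$ such that, for each $j$, the vector $(x_{1j},\dots,x_{mj})$ lies in the convex hull of the 0-1 solutions of the $j$th constraint (1). This is the relaxation behind branch-and-price [16]. It satisfies every lifted cover inequality (LCI) of the constraints (1).

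In [9], de Farias and Nemhauser introduced the inequalities

$$\sum_{i\in I}a_{it}x_{it}+\sum_{i\in I}\max\{0,a_{it}-\lambda\}\sum_{j\in N-\{t\}}x_{ij}\le b_t,\tag{4}$$

where $t\in N$, $I\subseteq M$, and $\lambda=\sum_{i\in I}a_{it}-b_t>0$. These remain valid in the multiple-choice relaxation of GAP, in which a job may be executed in part, on at most one processor. In the experiments of [9], adding (4) to the LCIs removed about half of the nodes, while (4) alone did much worse. On $X$, inequality (4) is equivalent to

$$\sum_{i\in I}\min\{a_{it},\lambda\}(1-x_{it})\ge\lambda,\tag{5}$$

which is a knapsack cover inequality [4]. In particular, $KP$ satisfies (4).

The argument that proves (4) applies to any valid inequality, and not only to a capacity constraint. One may therefore combine constraints, earlier cuts, and an objective cutoff, tighten the result in the same way, and repeat. This paper asks whether that procedure solves GAP, and how many cuts it takes.

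We show that it always succeeds, and that it absorbs branching on single jobs at the price of one cut per node. Repetition gains nothing on one capacity constraint, but it can gain an exponential factor when several are combined. We then prove that exponentially many cuts are necessary whenever the relaxation stays feasible, with little change in its solution, after any small fraction of the jobs is assigned. For two processors the worst case is $2^{\Theta(m)}$ cuts, even when the procedure starts from $KP$.

For $n=2$ the rule is the classical coefficient reduction for 0-1 programs [7], known in pseudo-Boolean solving as *saturation* [5]. Exponential lower bounds for knapsack problems go back to Jeroslow [13] and Chvátal [6], and were extended to branch-and-cut with simple LCIs in [11, 12]. There, cuts are not derived from other cuts. Pudlák [15] and Dash [8] do allow this, for Chvátal-Gomory and lift-and-project cuts. Their programs encode graph coloring, their exponent is a fractional power of the number of variables, and their instances are hard for Chvátal-Gomory cuts as well.

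The closest results concern saturation itself. Vinyals et al. [17] showed that it is no stronger than resolution when the input consists of clauses and the coefficients are polynomially bounded. Gocht, Nordström, and Yehudayoff [10] showed that it can be exponentially weaker than rounding when every linear combination is required to cancel a variable. We obtain a separation of one rounding step from $2^{\Omega(m)}$ saturation steps with neither restriction, on an input of two inequalities. We know of no earlier separation in this generality.

Section 2 defines the rule and treats a single capacity constraint. Section 3 compares it with branching. Section 4 contains the lower bound and two applications.

## 2 A Tightening Rule

Given an inequality $\alpha x\le\beta$, let $\bar\alpha_i=\max_{j\in N}\alpha_{ij}$ and $\lambda=\sum_{i\in M}\bar\alpha_i-\beta$. If $\lambda\le0$, the inequality holds on all of $X$. If $\lambda>0$, we call

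$$\sum_{i\in M}\sum_{j\in N}\max\{\alpha_{ij},\bar\alpha_i-\lambda\}\,x_{ij}\le\beta\tag{6}$$

its *tightening*. Inequality (4) is the tightening of $\sum_{i\in I}a_{it}x_{it}\le b_t$.

**Theorem 1** *Every 0-1 point of $X$ that satisfies $\alpha x\le\beta$ satisfies (6). If $\alpha\ge0$, the same holds for every $x\in[0,1]^{mn}$ with at most one positive variable per job.*

**Proof** If no positive variable has had its coefficient raised, the left side is unchanged. Otherwise some job $r$ contributes at most $\bar\alpha_r-\lambda$ to it, and every other job $i$ contributes at most $\bar\alpha_i$. The total is at most $\beta$. $\square$

This is the argument of [9], and for $\alpha\ge0$ it shows that the rule preserves validity for their relaxation. From now on we work in $X$. Imposing (2) as equations, rather than as inequalities as in [9], only strengthens the relaxations.

Let $d_{ij}=(\bar\alpha_i-\alpha_{ij})/\lambda$. On $X$, the inequality $\alpha x\le\beta$ is equivalent to

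$$dx\ge1,\quad\text{where } d\ge0\text{ and }\min_{j\in N}d_{ij}=0\ \ \forall i\in M.\tag{7}$$

We call (7) the *standard form*. The tightening is equivalent to

$$\hat dx\ge1,\quad\text{where }\hat d_{ij}=\min\{d_{ij},1\}.\tag{8}$$

The following example shows that repetition yields cuts that no single capacity constraint implies. Similar instances are used to bound the strength of configuration relaxations; see [14].

**Example 1** Let $n=4$ and $b_j=2\ \forall j\in N$. Job $A$ has size 2 on processors 1 and 2, and job $B$ has size 2 on processors 3 and 4. For $s\in\{1,2\}$ and $t\in\{3,4\}$, job $J_{st}$ has size 1 on processors $s$ and $t$. We call these twelve pairs *preferred* and give them cost 0. All other pairs have size 0 and cost 1.

The point whose preferred variables all equal $\frac12$ has cost 0. It belongs to $KP$, since each processor can hold either its large job or its two small jobs.

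Let $e_A$, $e_B$, and $e_{st}$ be the sums of the non-preferred variables of the corresponding jobs. Among the inequalities (5) are the eight inequalities $x_{A,s}+x_{J_{st},s}\le1$ and $x_{B,t}+x_{J_{st},t}\le1$. They imply $x_{A,s}+x_{B,t}\le1+e_{st}$. Summing over $t$ gives

$$2(1-x_{A,s})+e_B+e_{s3}+e_{s4}\ge1,\quad s\in\{1,2\}.$$

Tightening replaces the coefficient 2 by 1. The sum of the two tightened inequalities is

$$e_A+2e_B+e_{13}+e_{14}+e_{23}+e_{24}\ge1,$$

and its tightening is $cx\ge1$. Eleven cuts have been used. $\square$

It is essential that Example 1 combines several processors. Let $Q_t$ be the set of points of $X$ that satisfy all inequalities (4) for processor $t$. These points also satisfy the $t$th constraint (1).

**Theorem 2** *The tightening of any inequality that is valid for $Q_t$ is valid for $Q_t$.*

**Proof** Let (7) be valid for $Q_t$, and suppose that $\tilde x\in Q_t$ violates (8). Let $H=\{ij:d_{ij}>1\}$, $\gamma_i=\sum_{j:\,ij\in H}\tilde x_{ij}$, and $p=1-\sum_{i\in M}\gamma_i$. The violation says that

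$$\sum_{ij\notin H}d_{ij}\tilde x_{ij}<p,$$

so $p>0$. Since $1-\gamma_i\ge p$, there is $y\in X$ that vanishes on $H$ and has $y\le\tilde x/p$. Any such $y$ has $dy<1$. We reach a contradiction by choosing it in $Q_t$.

Choose $y$ with each $y_{it}$ as small as possible. If $y_{it}>0$, then $y_{ij}=\tilde x_{ij}/p$ for all $j\ne t$ with $ij\notin H$. Hence

$$1-y_{it}\ge(1-\tilde x_{it}-\gamma_i)/p\quad\text{whenever }y_{it}>0.$$

Consider (5) for a set $I$. Let $I'=\{i\in I:y_{it}>0\}$ and $\lambda'=\lambda-\sum_{i\in I-I'}a_{it}$. If $\lambda'\le0$, the jobs of $I-I'$ alone contribute at least $\lambda$ to the left side at $y$. Otherwise they contribute $\lambda-\lambda'$. Since $\tilde x$ satisfies (5) for $I'$, the jobs of $I'$ then contribute at least

$$\frac1p\sum_{i\in I'}\min\{a_{it},\lambda'\}(1-\tilde x_{it}-\gamma_i)\ge\frac1p\Big(\lambda'-\lambda'\sum_{i\in M}\gamma_i\Big)=\lambda'.$$

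Thus $y\in Q_t$. $\square$

For instance, let $m=3$, $n=2$, $a_{i1}=2$, $a_{i2}=0$, and $b_1=3$. The point with all coordinates $\frac12$ belongs to $Q_1$, so the valid inequality $x_{11}+x_{21}+x_{31}\le1$ is never derived. The rule therefore need not produce the convex hull of the feasible solutions, as was also observed for saturation in [17]. This is why we include an objective cutoff.

## 3 Tightening in Branch-and-Cut

Let $P\subseteq X$ be a polytope without 0-1 points. To prove that $z^*$ is the optimal value of GAP, one takes $P=\{x\in LP:cx\le z^*-1\}$, or the same set with $KP$ in place of $LP$. To prove infeasibility, one omits the cutoff.

A *refutation* of $P$ with $\ell$ cuts is a sequence

$$P=P_0\supseteq P_1\supseteq\dots\supseteq P_\ell=\emptyset,$$

in which each polytope is obtained from the preceding one by adding the tightening of any inequality valid for it. We denote by $\tau(P)$ the smallest possible $\ell$. Linear combinations are free, their multipliers are arbitrary real numbers, and a cut may be reused any number of times.

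### 3.1 Replacing Nodes by Cuts

We use the following model of a *branch-and-cut tree* for $P$.

- A node is given by a set $Z$ of variables fixed at 0, with $Z=\emptyset$ at the root. Let $x(Z)$ be the sum of these variables and $F(Z)=\{x\in X:x(Z)=0\}$.
- The relaxation at the node is $P\cap F(Z)$, together with the cuts of the node and its ancestors.
- A cut is the tightening of an inequality valid for the current relaxation, computed after deleting the variables of $Z$.
- To branch, we partition the remaining variables of one job into nonempty sets $Z_1,Z_2$ and create the nodes $Z\cup Z_1$ and $Z\cup Z_2$.
- The relaxation at every leaf is empty.

The branching rule includes the usual branching on a variable. If $P\subseteq KP$, every LCI of a constraint (1), global or local, already holds at each node, because a face of a 0-1 polytope is the convex hull of its 0-1 points. Trees that use LCIs and (4) are thus covered by the model.

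The next result is an analogue, for this weaker rule, of the replacement of branching by disjunctive cuts in [1].

**Theorem 3** *If $P$ has a branch-and-cut tree with $\nu$ nodes and $\ell$ cuts, then $\tau(P)\le\ell+\nu-1$. In particular, $\tau(P)<2n^m$ for every polytope $P\subseteq X$ without 0-1 points.*

**Proof** We traverse the tree depth first and maintain the current polytope $P'$ of a refutation. At node $Z$, the set $P'\cap F(Z)$ will be contained in the relaxation of the node.

Suppose that $dx\ge1$ is in standard form in the variables outside $Z$ and is valid for $P'\cap F(Z)$. Then $dx+Kx(Z)\ge1$ holds at every vertex of $P'$ when $K\ge1$ is large enough. This inequality is in standard form, and its tightening is

$$\hat dx+x(Z)\ge1.\tag{9}$$

On $F(Z)$, (9) is the tightening of $dx\ge1$. Hence every cut of the tree can be reproduced by one cut.

We claim that $P'\cap F(Z)=\emptyset$ when the traversal leaves node $Z$. Given this, we add (9) with $d=0$, that is, $x(Z)\ge1$, on leaving any node other than the root. The claim is clear at a leaf. At any other node, the cuts added for its children give $x(Z_1)\ge1$ and $x(Z_2)\ge1$ on $F(Z)$, whereas $x(Z_1)+x(Z_2)=1$ there. At the root, the claim says that $P'=\emptyset$.

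For the last statement, branch until every job has one remaining variable. This tree has $2n^m-1$ nodes and no cuts. $\square$

### 3.2 An Exponential Gain

Take $g$ copies of Example 1, on disjoint sets of jobs and processors. A job has size 0 and cost 1 on the processors of the other copies. The counting argument below is the usual one for disjoint copies; compare [1].

**Theorem 4** *This instance has optimal value $g$, and $11g$ cuts added to $LP$ raise its bound to $g$. Every tree without cuts for $P=\{x\in KP:cx\le g-1\}$ has at least $(4/3)^g$ leaves.*

**Proof** The derivation in Example 1 applies to each copy, and the resulting inequalities sum to $cx\ge g$.

Each copy has the following four solutions of cost 1. Choose $s\in\{1,2\}$ and $t\in\{3,4\}$, and let $s'$ and $t'$ be the other elements of these sets. Place $A$ on $s$, $B$ on $t$, $J_{s'3}$ and $J_{s'4}$ on $s'$, $J_{st'}$ on $t'$, and $J_{st}$ on a fixed non-preferred processor. Every preferred variable equals 1 in at least one of the four. Combining the copies gives $4^g$ optimal solutions, each of which lies in $F(Z)$ for some leaf $Z$.

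Suppose that $F(Z)$ contains one of these solutions and that $Z$ contains no preferred variable of some copy. Replacing the solution on that copy by the half-integral point of Example 1 gives a point of $P\cap F(Z)$. This is impossible at a leaf. Hence a leaf that contains one of the $4^g$ solutions fixes a preferred variable in every copy, and so contains at most $3^g$ of them. $\square$

## 4 The Number of Cuts

### 4.1 A Lower Bound

A *partial assignment* $\rho$ maps a set $M(\rho)\subseteq M$ to $N$. The jobs outside $M(\rho)$ are *free*. Given weights $\omega_i\in(0,1]$, we write $\omega(E)=\sum_{i\in E}\omega_i$ and $\omega(\rho)=\omega(M(\rho))$.

The proof follows the plan of the random restriction method for resolution [2, 3], which first eliminates the wide clauses and then shows that the narrow ones make no progress. An inequality with arbitrary coefficients has no evident width, and here we use the sum over the jobs of their largest tightened coefficients. The main step is that tightening a coefficient creates a margin, and in a narrow cut this margin pays for freeing some of the assigned jobs.

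**Theorem 5** *Let $P\subseteq X$ be a polytope without 0-1 points, and let $k\ge4$, $0<\delta<1$, and $U\ge\omega(M)$. Suppose that for each partial assignment $\rho$ with $\omega(\rho)\le k$ there is a point $x^\rho\in P$, and that these points satisfy*

*(a) $x^\rho_{i\rho(i)}=1$ for $i\in M(\rho)$;*

*(b) $x^\rho_{ij}\ge\delta$ for all $j\in N$ when $i$ is free in $\rho$;*

*(c) $x^{\rho'}_{ij}\le(1+\delta/2)\,x^\rho_{ij}$ for all $j\in N$ when $i$ is free in both $\rho$ and $\rho'$.*

*Then*

$$\tau(P)\ge\frac16\exp\Big(\frac{\delta k^2}{128\,nU}\Big).\tag{10}$$

**Proof** Since $P$ has no 0-1 point, (a) gives $k<U$. Suppose that $P_0\supseteq\dots\supseteq P_\ell$ is a refutation with $\ell$ smaller than the right side of (10). Write each of its cuts in the form (8), and let $h_i=\max_j\hat d_{ij}\in[0,1]$. We call a cut *wide* if $\sum_{i\in M}h_i\ge W$, where $W=\delta k/16$, and *narrow* otherwise.

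We first find a partial assignment $\sigma$ that satisfies all wide cuts. Independently for each job, assign it with probability $\pi=k/(4U)$ to a uniformly chosen processor, and leave it free otherwise. The expectation of $\omega(\sigma)$ is at most $k/4$, so $\omega(\sigma)>k/2$ has probability at most $\frac12$.

For a wide cut, choose $j_i$ with $\hat d_{ij_i}=h_i$. Let $Y$ be the sum of the $h_i$ over the jobs that $\sigma$ assigns to $j_i$. Because $1-e^{-h}\ge h/2$ on $[0,1]$,

$$\Pr(Y<1)\le e\,\mathbb E\,e^{-Y}=e\prod_{i\in M}\Big(1-\frac\pi n\big(1-e^{-h_i}\big)\Big)\le e\exp\Big(-\frac{\pi W}{2n}\Big)=e\exp\Big(-\frac{\delta k^2}{128\,nU}\Big).$$

The sum of these probabilities over the wide cuts is less than $e/6<\frac12$. We may therefore fix $\sigma$ with $\omega(\sigma)\le k/2$ and $Y\ge1$ for every wide cut.

Let $R$ be the set of partial assignments $\rho$ that extend $\sigma$ and satisfy $\omega(\rho)-\omega(\sigma)\le k/2$. We show by induction that every polytope of the refutation contains $x^\rho$ for all $\rho\in R$. Since $\sigma\in R$, this contradicts $P_\ell=\emptyset$.

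The statement holds for $P_0$. Suppose that it holds before the tightening of $dx\ge1$ is added. If the cut is wide, then $\hat dx^\rho\ge Y\ge1$ for all $\rho\in R$, by (a). So assume that it is narrow. We tighten one job at a time. For $0\le r\le m$, let

$$f_r(x)=\sum_{i\le r}\sum_{j\in N}\hat d_{ij}x_{ij}+\sum_{i>r}\sum_{j\in N}d_{ij}x_{ij}.$$

We know that $f_0(x^\rho)\ge1\ \forall\rho\in R$, and we need the same for $f_m$. If this fails, take the smallest $r$ such that $f_r(x^\rho)<1$ for some $\rho\in R$, and fix such a $\rho$.

Since $f_{r-1}(x^\rho)\ge1$, there is a processor $v$ with $d_{rv}>1$ and $x^\rho_{rv}>0$. Job $r$ is free in $\rho$, for otherwise $x^\rho_{rv}=1$ and $f_r(x^\rho)\ge1$. By (b), job $r$ contributes at least $\delta$ to $f_r(x^\rho)$. Hence

$$\text{the jobs other than } r \text{ contribute less than } 1-\delta \text{ to } f_r(x^\rho).\tag{11}$$

We now make room to assign job $r$. Let $E=M(\rho)-M(\sigma)$. If $\omega(E)\le k/2-1$, let $D=\emptyset$. Otherwise $\omega(E)>k/2-1\ge k/4\ge1$. In this case, order $E$ by nondecreasing $h_i/\omega_i$, and let $D$ be the shortest initial segment with $\omega(D)\ge1$. Then $\omega(D)<2$, and because the cut is narrow,

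$$\sum_{i\in D}h_i\le\frac{\omega(D)}{\omega(E)}\sum_{i\in E}h_i\le\frac{2W}{k/4}=\frac\delta2.\tag{12}$$

In both cases $\sum_{i\in D}h_i\le\delta/2<1$. Thus no coefficient of a job in $D$ is changed by tightening, and $d_{ij}\le h_i$ for $i\in D$ and $j\in N$.

By (7), there is a processor $t$ with $d_{rt}=0$. Obtain $\rho'$ from $\rho$ by freeing the jobs of $D$ and assigning $r$ to $t$. The choice of $D$ ensures that $\rho'\in R$.

Consider $f_{r-1}(x^{\rho'})$. Job $r$ contributes 0, and the jobs of $D$ contribute at most $\delta/2$. Every other job has the same coefficients in $f_{r-1}$ and $f_r$, and is either assigned to the same processor by $\rho$ and $\rho'$ or free in both. By (a), (c), and (11),

$$f_{r-1}(x^{\rho'})<\Big(1+\frac\delta2\Big)(1-\delta)+\frac\delta2=1-\frac{\delta^2}2<1.$$

This contradicts the choice of $r$. $\square$

By Theorem 3, the right side of (10) also bounds the number of cuts plus nodes in any branch-and-cut tree for $P$.

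### 4.2 Identical Processors

For identical processors, the bound applies to every instance whose infeasibility the LP relaxation fails to detect.

**Theorem 6** *Suppose that $a_{ij}=a_i>0$ and $b_j=b$ for all $i,j$, that $\sum_{i\in M}a_i\le nb$, and that GAP is infeasible. Let $a=\max_ia_i$. Then*

$$\tau(LP)\ge\frac16\exp\Big(\frac{b}{25600\,n^5a}\Big).$$

**Proof** Let $\omega_i=a_i/a$, $U=nb/a$, $\epsilon=1/(10n)$, $k=\epsilon b/a$, and $\delta=1/(2n)$. If $k<4$, the stated bound is less than 1, and it holds because $LP\ne\emptyset$. So assume that $k\ge4$.

Given $\rho$ with $\omega(\rho)\le k$, let $b'_j$ be the capacity that $\rho$ leaves unused on processor $j$. Then $(1-\epsilon)b\le b'_j\le b$. Define $x^\rho$ by (a) on the assigned jobs and by

$$x^\rho_{ij}=\frac{b'_j}{\sum_{t\in N}b'_t}$$

on the free jobs. The total size of the free jobs is at most $\sum_tb'_t$, so $x^\rho\in LP$.

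The coordinates of the free jobs lie between $(1-\epsilon)/n$ and $1/((1-\epsilon)n)$. This gives (b). It also gives (c), since

$$(1-\epsilon)^2\Big(1+\frac\delta2\Big)\ge\Big(1-\frac1{5n}\Big)\Big(1+\frac1{4n}\Big)\ge1.$$

The result follows from (10). $\square$

With $n=2$ and $b=\frac12\sum_ia_i$, we obtain the partition instances used in [9] to prove that the multiple-choice relaxation is NP-hard. Every one of them that has no partition needs $\exp(\Omega(\sum_ia_i/\max_ia_i))$ cuts.

**Example 2** Let $m$ be odd, $n=2$, $a_i=2$, and $b=m$. With $x_i=x_{i1}$, the constraints are

$$\sum_{i\in M}2x_i\le m,\qquad\sum_{i\in M}2(1-x_i)\le m,$$

which is Jeroslow's instance [13]. Dividing the first by 2 and rounding down makes the system infeasible. On the other hand, a derivation by nonnegative linear combinations and saturation is a refutation in our sense, with one cut for each saturation step. By Theorem 6, it has $2^{\Omega(m)}$ saturation steps, whatever its coefficients. $\square$

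### 4.3 Starting from All Knapsack Facets

Example 2 is solved by one LCI. We now give a feasible instance on which the inequalities of the individual knapsack polytopes do not help either.

Let $n=2$ and $m=4q$. There are $2q$ jobs of type $A$, with $(a_{i1},a_{i2})=(1,1)$, and $2q$ jobs of type $B$, with $(a_{i1},a_{i2})=(1,3)$. The capacities are $b_1=2q$ and $b_2=4q+1$. The costs are $c_{i1}=-a_{i1}$ and $c_{i2}=-2a_{i2}$.

**Theorem 7** *Let $q\ge60$. This instance has optimal value $z^*=-(10q+1)$, and one Chvátal-Gomory cut raises the bound of $LP$ to $z^*$. For $P=\{x\in KP:cx\le z^*-1\}$, we have $\tau(P)=2^{\Theta(m)}$. Every branch-and-cut tree for $P$ has $2^{\Omega(m)}$ cuts plus nodes.*

**Proof** Let $y_A$ and $y_B$ be the sums of the $x_{i2}$ over the two types. On $X$, the loads of the processors are

$$L_1=4q-y_A-y_B,\qquad L_2=y_A+3y_B,$$

and $-cx=L_1+2L_2$. Adding the capacity constraints gives $4q+2y_B\le6q+1$, and rounding gives the cut $y_B\le q$. With this cut,

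$$L_1+2L_2=4q+2y_B+L_2\le10q+1.$$

Equality holds for the feasible assignments with $y_A=q+1$ and $y_B=q$. This proves the first statement, and shows that $P$ has no 0-1 point.

We apply Theorem 5 with $\omega_i=1$, $U=4q$, $k=q/6$, and $\delta=9/20$. Given $\rho$ with $\omega(\rho)\le k$, let $x^\rho$ be the point of $X$ that extends $\rho$, treats the free jobs of each type alike, and has

$$y_A=q-\tfrac12,\qquad y_B=q+\tfrac12.$$

Specifically, if $\rho$ assigns $g_j$ jobs of a type to processor $j$, and $y$ is the value prescribed for that type, then its free jobs have $x^\rho_{i2}=(y-g_2)/(2q-g_1-g_2)$. Since $q\ge60$,

$$|2x^\rho_{i2}-1|\le\frac{k+1}{2q-k}\le\frac1{10}.$$

Thus the coordinates of the free jobs lie between $9/20$ and $11/20$. This gives (b), and it gives (c) because $11/9\le1+9/40$.

It remains to show that $x^\rho\in P$. We have $L_1=2q$ and $L_2=4q+1$, so $cx^\rho=z^*-1$. The first capacity constraint has unit coefficients and an integer right side, so $x^\rho$ satisfies the condition of $KP$ for processor 1.

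For processor 2, consider the complete assignments that extend $\rho$ and have

$$(y_A,y_B)=(q+1,q)\qquad\text{or}\qquad(y_A,y_B)=(q-2,q+1).$$

Both kinds exist because $k\le q-2$, and both have $L_2=4q+1$. Choose one of the two kinds with probability $\frac12$ each, and then an assignment of that kind uniformly. Its expectation is $x^\rho$. Hence $x^\rho$ satisfies the condition for processor 2 as well.

Now (10) gives $\tau(P)=2^{\Omega(m)}$. Theorem 3 gives $\tau(P)<2^{m+1}$ and the statement about trees. $\square$

The proof shows that the relaxation retains a point of value $z^*-1$, which is already the bound of $LP$, until exponentially many cuts have been added. This applies in particular to branch-and-cut with LCIs, (4), and branching on variables, even with exact separation. The constants in the exponents are small and have not been optimized, so the bounds are asymptotic statements. They do not extend to rounding of combined constraints, which solves the instance of Theorem 7 in one step.
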